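\documentclass[leqno, 12pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Finite frames and exact complexity for epistemic extensions of combined classical and intuitionistic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka's logics $EL3^-$, $EL3$, $EL4$ and $EL5$ describe intuitionistic truth, belief and knowledge within classical logic. They are known to be complete w.r.t. certain Heyting algebras with a designated ultrafilter. In this article, we show that they are strongly complete w.r.t. Kripke frames and have the finite model property, and that their decision problems are EXPTIME-complete, already for formulas in one variable. In the worst case, the smallest countermodel of a non-theorem with $\ell$ subformulas has $2^{\Theta(\ell)}$ worlds. We also prove Kripke completeness and the finite model property for introspective extensions of these logics. With positive introspection alone, the decision problem is PSPACE-complete. With both positive and negative introspection, it is coNEXPTIME-complete.
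\end{abstract}

\section{Introduction}

The logics studied in this paper originate in Lewitzka's combination of classical and intuitionistic propositional logic \cite{lewjlc}. They are classical modal systems in which $\square\varphi$ says that $\varphi$ is intuitionistically true, and they contain IPC via $\varphi\mapsto\square\varphi$. The systems $L3$, $L4$, $L5$ follow the pattern of Lewis' S3, S4, S5. In \cite{lewigpl}, Lewitzka adds an operator $K$ for belief or knowledge, with axioms suggested by Intuitionistic Epistemic Logic \cite{artpro}. The main theorem of that article \cite[Corollary 4.3]{lewigpl} is the strong completeness of the resulting logics $EL3^-$, $EL3$, $EL4$, $EL5$ w.r.t. an algebraic semantics. Its countermodels are quotients of the formula algebra, so it yields neither a bound on their size nor a decision procedure.

Relational semantics is available at the top of the hierarchy. A Kripke semantics for $L5$, where $\square\varphi$ means that $\varphi$ holds at the root, is given in \cite{lewint}. In \cite{lewapal}, the hierarchy is enlarged by axioms of introspection and of necessitation of belief, and its S5-style members are proved complete w.r.t. intuitionistic general frames. These are the results closest to ours. We know of no Kripke semantics for the S3- and S4-style members, and of no finite model theorem or complexity classification for the epistemic systems.\footnote{Finite model theorems are known for other intuitionistic modal logics, such as unimodal systems of S4 and S5 type \cite{ono} and logics of common knowledge \cite{zen}. The logic $L$ of \cite{lewjlc}, which is weaker than $L3$, is not treated here.}

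We prove that every system in the table below is strongly complete w.r.t. a class of Kripke frames and has the finite model property, and we determine the complexity of its set of theorems. Here $n\in\{3,4,5\}$, the superscript $(-)$ covers both the belief and the knowledge version, and $\ell$ is, up to an additive constant, the number of subformulas of the formula to be refuted.

\begin{center}
\begin{tabular}{l|l|l}
systems & worlds that suffice & theoremhood\\ \hline
$Ln$, $E4Ln^{(-)}$, $E6Ln^{(-)}$ & $2\cdot 3^\ell$ & PSPACE-complete\\
$ELn^{(-)}$ & $2\cdot 3^\ell$ & EXPTIME-complete\\
$E5Ln^{(-)}$ & $2^{O(\ell^3)}$ & coNEXPTIME-complete
\end{tabular}
\end{center}

The four logics of \cite{lewigpl} belong to the middle row. For them, algebraic countermodels with $2^{2^{O(\ell)}}$ elements suffice, and we show that this is optimal up to the constant in the exponent. The last row consists of the systems with positive and negative introspection. It contrasts with classical single-agent epistemic logic, where negative introspection lowers the complexity from PSPACE to coNP \cite{halreg}.

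The semantics rests on the observation that $\square$ preserves both meets and joins. It can therefore be interpreted by a function on worlds, much like the next-time operator of intuitionistic temporal logic \cite{itl}. Our function sends a world to the greatest ``stage of proof'' below it. For the S3-style systems it is defined only at normal worlds in the sense of Kripke \cite{kri}. For $K$ we use relational semantics in the style of \cite{bozdos, dos}. Lemma \ref{labelled} then shows that the function can be discarded and rebuilt later from finitely many labels. This reduces all upper bounds to constructions that involve only the order and the relation for $K$.

\section{Deductive systems}

The set $Fm$ of formulas is generated from variables by $\bot$, $\wedge$, $\vee$, $\rightarrow$, $\square$ and $K$. We write $\neg\varphi$ for $\varphi\rightarrow\bot$ and $\top$ for $\neg\bot$. The following \textbf{Axiom Schemes} are taken from \cite{lewigpl} and, in the last four cases, from \cite{lewapal}.\\

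\noindent (INT) substitution-instances of theorems of IPC\\
(A1) $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) $\square\varphi\rightarrow\varphi$\\
(A3) $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$\\
(A4) $\square\varphi\rightarrow\square\square\varphi$\\
(A5) $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(A6) $K(\varphi\rightarrow\psi)\rightarrow (K\varphi\rightarrow K\psi)$\\
(A7) $\square\varphi\rightarrow \square K\varphi$\\
(A8) $K\varphi\rightarrow\neg\neg\varphi$\\
(E4) $K\varphi\rightarrow KK\varphi$ (positive introspection)\\
(E5) $\neg K\varphi\rightarrow K\neg K\varphi$ (negative introspection)\\
(PNB) $K\varphi\rightarrow\square K\varphi$\\
(NNB) $\neg K\varphi\rightarrow\square\neg K\varphi$\\

Every system has the \textbf{Theorem Scheme} (T) $\varphi\vee\neg\varphi$ and two rules: Modus Ponens MP, and Axiom Necessitation AN, which yields $\square\varphi$ for each axiom $\varphi$ of the system. Instances of (T) do not count as axioms. $L3$ has the axioms (INT) and (A1)--(A3), $L4=L3+(A4)$ and $L5=L4+(A5)$. For $n\in\{3,4,5\}$ we put:\footnote{Scheme (A6) is missing from the displayed definition of $EL3^-$ in \cite{lewigpl}. It is evidently intended, since both the derivations and the models of that article use it.}
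\begin{itemize}
\item $ELn^-=Ln+(A6)+(A7)$
\item $E4Ln^-=ELn^-+(E4)$
\item $E5Ln^-=ELn^-+(E4)+(E5)$
\item $E6Ln^-=ELn^-+(PNB)+(NNB)$
\end{itemize}
Omitting the minus sign means adding (A8). Throughout, $\LL$ is one of these systems, and ``$\LL$ has a scheme'' means that the scheme occurs in its definition.

\begin{lemma}\label{cons}
If $K$ does not occur in $\Phi\cup\{\varphi\}$, then $\Phi\vdash_{Ln}\varphi$ iff $\Phi\vdash_{ELn^-}\varphi$.
\end{lemma}

\begin{proof}
In an $ELn^-$-derivation, replace all outermost subformulas $K\psi$ by $\top$. Instances of the schemes of $Ln$ remain such instances, (A6) becomes an instance of (INT), and (A7) takes the form $\square\chi\rightarrow\square\top$. In $L3$, we get $\square(\square\chi\rightarrow\square\top)$ from $\square(\chi\rightarrow\top)$ by (A3), and then $\square\chi\rightarrow\square\top$ by (A2). The other direction is trivial.
\end{proof}

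We may thus regard $Ln$ as the $K$-free part of $ELn^-$ and use the same semantics for both.

\section{Algebraic and relational semantics}

\begin{definition}
An $\LL$-model is a Heyting algebra $M$, with bounds $0,1$, an ultrafilter $\TRUE$ and unary operations $\square$, $K$, such that
\begin{enumerate}
\item $\square a\in\TRUE$ iff $a=1$, for all $a\in M$,
\item every axiom of $\LL$ has value $1$ under every assignment.
\end{enumerate}
A formula is satisfied under an assignment if its value lies in $\TRUE$.
\end{definition}

\begin{lemma}\label{laws}
The following hold in every $\LL$-model.\\
(a) $\square$ preserves $0$, binary meets and binary joins. $K$ preserves $1$ and binary meets.\\
(b) If $\LL$ has (A4) or (PNB), then $\square 1=1$.\\
(c) If $\LL$ has (A5), then $\square a=0$ for all $a\neq 1$.\\
(d) If $\LL$ has (PNB) and (NNB), then $Ka\in\{0,1\}$ for all $a$.
\end{lemma}

\begin{proof}
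(a) If $a\le b$, then $\square(a\rightarrow b)\in\TRUE$. By (A3), $\square(\square a\rightarrow\square b)\in\TRUE$, so $\square a\le\square b$. Together with (A1) and (A2), this settles joins and $0$. For meets, note that
\[\square a\le\square(b\rightarrow a\wedge b)\le\square b\rightarrow\square(a\wedge b)\]
by (A3) and (A2). From $\square 1\le\square K1$ we get $K1=1$. Then (A6) shows that $K$ is monotone and preserves meets.

(b) Use $\square 1\le\square\square 1$ or $K1\le\square K1$, respectively.

(c) If $a\ne 1$, then $\neg\square a\in\TRUE$. So $\square\neg\square a\in\TRUE$ and $\neg\square a=1$.

(d) One of $Ka$, $\neg Ka$ lies in $\TRUE$. Hence so does one of $\square Ka$, $\square\neg Ka$.
\end{proof}

In view of (b) and (c), our models for $EL3^-$, $EL3$, $EL4$, $EL5$ are those of \cite{lewigpl}. The set $\mathit{BEL}$ displayed there is $\{a\mid Ka\in\TRUE\}$.

\begin{theorem}[Lewitzka]\label{alg}
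If $\Phi\nvdash_\LL\varphi$, then some $\LL$-model satisfies $\Phi$ but not $\varphi$ under some assignment.
\end{theorem}

For the four logics just named, this is contained in \cite[Corollary 4.3]{lewigpl}. The other cases (cf. \cite{lewapal}) follow from that of $EL3^-$. Indeed, let $\Delta$ be the set of axioms of $\LL$. Then $\Phi\cup\{\square\delta\mid\delta\in\Delta\}\nvdash_{EL3^-}\varphi$. Take an $EL3^-$-model and an assignment $\gamma$ that witness this. Since $\Delta$ is closed under substitution, the submodel with universe $\gamma[Fm]$ is an $\LL$-model.\\

We turn to frames. For a binary relation $R$, let $R(x)=\{y\mid xRy\}$.

\begin{definition}
A base $(W,\le,R)$ consists of a non-empty poset, in which every point lies below a maximal one, and a relation $R$ such that $x\le x'Ry'\le y$ implies $xRy$. It is an $\LL$-base if the following hold.\\
(B1) If $\LL$ has (A8): $mRm$ for every maximal $m$.\\
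(B2) If $\LL$ has (E4): $R$ is transitive.\\
(B3) If $\LL$ has (E5): whenever $xRy$, there is $x'\ge x$ with $R(x')\subseteq R(y)$.\\
(B4) If $\LL$ has (PNB) and (NNB): $R(x)=R(y)$ for all $x,y$.
\end{definition}

\begin{definition}
An $\LL$-frame is an $\LL$-base together with an upset $N\subseteq W$ and a function $f\colon N\rightarrow W$ such that for all $x\in N$ and $y\in W$:\\
(F1) $f(x)\le x$,\\
(F2) if $f(x)\le y$ and $y\in N$, then $f(x)\le f(y)$,\\
(F3) if $f(x)Ry$, then $f(x)\le y$.\\
We require $N=W$ if $\LL$ has (A4) or (PNB), and $f$ to be constant if $\LL$ has (A5).

A Kripke interpretation for $\LL$ consists of an $\LL$-frame, an assignment of upsets to the variables, and a designated maximal world $t\in N$. Forcing is defined by the intuitionistic clauses for variables and connectives, and by
\begin{align*}
x\vDash\square\varphi&:\Leftrightarrow x\in N\text{ and }f(x)\vDash\varphi,\\
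x\vDash K\varphi&:\Leftrightarrow y\vDash\varphi\text{ for all }y\in R(x).
\end{align*}
The interpretation satisfies $\varphi$ if $t\vDash\varphi$, and refutes $\varphi$ otherwise.
\end{definition}

By (F1) and (F2), $f(x)$ is the greatest value of $f$ below $x$. In particular, $f$ is monotone, and so forcing persists along $\le$. The set of worlds above $f(t)$ is closed under $f$ by (F2) and under $R$ by (F3). Restriction to this set preserves forcing and all frame conditions. We may therefore assume that an interpretation is \textit{rooted}, i.e. that $f(t)$ is the least world. In that case, $t\vDash\square\varphi$ iff $\varphi$ is forced everywhere.

\section{Soundness, completeness and finite models}

\begin{lemma}\label{sound}
Every axiom of $\LL$ is forced at every world of a Kripke interpretation for $\LL$. The upsets of a rooted interpretation form an $\LL$-model which, under the given assignment, satisfies the same formulas.
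\end{lemma}

\begin{proof}
(INT), (A1) and (A6) are immediate. (A2) follows from (F1), and (A7) from (F3). For (A3), let $f(x)\vDash\varphi\rightarrow\psi$ and $f(x)\le y\vDash\square\varphi$. Then $f(x)\le f(y)\vDash\varphi$ by (F2), so $y\vDash\square\psi$. If $N=W$, then $f\circ f=f$, which gives (A4). In the cases (A5), (PNB) and (NNB), we have $N=W$ and the antecedent is forced everywhere or nowhere. (A8) follows from (B1), and (E4) from (B2). For (E5), suppose $x\nvDash K\neg K\varphi$. Since $R(x)$ is an upset, some $y\in R(x)$ forces $K\varphi$. By (B3), so does some $x'\ge x$. Hence $x\nvDash\neg K\varphi$.

For the second assertion, define $\square$ and $K$ on upsets by the forcing clauses, and let $\TRUE=\{U\mid t\in U\}$. This is an ultrafilter because $t$ is maximal. Finally, $\square U\in\TRUE$ iff $f(t)\in U$ iff $U=W$.
\end{proof}

\begin{lemma}\label{canon}
For every $\LL$-model $M$ and assignment $\gamma$, there is a Kripke interpretation for $\LL$ on the poset of prime filters of $M$ that satisfies the same formulas.
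\end{lemma}

\begin{proof}
Let $W$ be the set of prime filters, ordered by inclusion. Put $t=\TRUE$ and
\[N=\{x\mid\square 1\in x\},\quad f(x)=\{a\mid\square a\in x\},\quad xRy:\Leftrightarrow\{a\mid Ka\in x\}\subseteq y.\]
Then $(W,\le,R)$ is a base and $t\in N$. By Lemma \ref{laws}(a), $f(x)$ is a prime filter for $x\in N$. (F1) follows from (A2). Let $a\in f(x)$. By (A3), $\square a=\square(1\rightarrow a)\le\square(\square 1\rightarrow\square a)$, so $\square 1\rightarrow\square a\in f(x)$. Hence $f(x)\subseteq y\in N$ implies $\square a\in y$, which proves (F2). By (A7), also $Ka\in f(x)$, which proves (F3).

The requirements on $N$ and $f$, and (B4), follow from Lemma \ref{laws}(b)--(d). (B1) holds because an ultrafilter containing $\neg\neg a$ contains $a$. (B2) is immediate from (E4). For (B3), let $xRy$ and $D=\{Ka\mid Ka\in y\}$. The set $D$ is closed under finite meets. If $x\cup D$ generated the improper filter, then $\neg Ka\in x$ for some $Ka\in y$. Then (E5) would give $\neg Ka\in y$, a contradiction. So some prime filter $x'$ includes $x\cup D$, and $R(x')\subseteq R(y)$.

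Let $x$ force a variable $p$ iff $\gamma(p)\in x$. By induction, $x\vDash\psi$ iff $\gamma(\psi)\in x$. The step for $\square$ uses $\square a\le\square 1$. The steps for $\rightarrow$ and $K$ use the prime filter theorem, applied in the latter case to the filter $\{a\mid Ka\in x\}$.
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{strong}
$\Phi\vdash_\LL\varphi$ iff every Kripke interpretation for $\LL$ that satisfies $\Phi$ satisfies $\varphi$.
\end{theorem}

\begin{proof}
The axioms and AN are sound by Lemma \ref{sound} and because $t\in N$. MP is sound, and (T) holds at the maximal world $t$. Completeness follows from Theorem \ref{alg} and Lemma \ref{canon}.
\end{proof}

In \cite[Corollary 4.8]{lewigpl}, a disjunction property is obtained for formulas without $\square$ and $K$. We can now say exactly when that restriction can be dropped.

\begin{corollary}
The implication
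\[\vdash_\LL\square\varphi\vee\square\psi\quad\Rightarrow\quad\vdash_\LL\square\varphi\ \text{ or }\ \vdash_\LL\square\psi\]
holds for all $\varphi,\psi$ iff $\LL$ has neither (A5) nor (NNB).
\end{corollary}

\begin{proof}
With (A5), $\square\square p\vee\square\neg\square p$ is a theorem, and with (NNB) so is $\square Kp\vee\square\neg Kp$. Each disjunct is refutable on a single $R$-reflexive world.

In the other cases, suppose neither $\square\varphi$ nor $\square\psi$ is a theorem, and form the disjoint union of two refuting interpretations. Add a least world $r$ and a maximal world $t$ that lies strictly above $r$ only. Add $t$ to $N$, and also $r$ if $\LL$ has (A4), with $f$-value $r$. Put $R(t)=\{t\}$ and $R(r)=\bigcup_{x\ne r}R(x)$, and make all variables false at $r$ and $t$. This is an $\LL$-frame, and forcing at the old worlds is unchanged. So $r$ forces neither $\varphi$ nor $\psi$, and $t\nvDash\square\varphi\vee\square\psi$.
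\end{proof}

For the construction of finite models, fix a formula $\varphi$. Let $\Sigma$ be the set of subformulas of $\neg\varphi$ and of $\square\top$, and let $\ell=|\Sigma|$. A label records which formulas of $\Sigma$ are true at a world and which have been proved at or below it.

\begin{definition}
A label is a pair $(\tau,\pi)$ with $\pi\subseteq\tau\subseteq\Sigma$ such that, for formulas in $\Sigma$:
\begin{itemize}
\item $\bot\notin\tau$; $\psi\wedge\chi\in\tau$ iff $\psi,\chi\in\tau$; $\psi\vee\chi\in\tau$ iff $\psi\in\tau$ or $\chi\in\tau$;
\item if $\psi\rightarrow\chi\in\tau$ and $\psi\in\tau$, then $\chi\in\tau$;
\item $\square\psi\in\tau$ iff $\square\top\in\tau$ and $\psi\in\pi$;
\item $\square\top\in\tau$ if $\LL$ has (A4) or (PNB).
\end{itemize}
A labelled base is an $\LL$-base $X$ with a label $(\tau_x,\pi_x)$ for each $x\in X$ such that:\\
(Q1) If $x\le y$, then $\tau_x\subseteq\tau_y$ and $\pi_x\subseteq\pi_y$.\\
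(Q2) If $xRy$, then $\pi_x\subseteq\pi_y$, and $\psi\in\tau_y$ for all $K\psi\in\tau_x$.\\
(Q3) If $\psi\rightarrow\chi\in\Sigma\smallsetminus\tau_x$, then $\psi\in\tau_y$ and $\chi\notin\tau_y$ for some $y\ge x$.\\
(Q4) If $K\psi\in\Sigma\smallsetminus\tau_x$, then $\psi\notin\tau_y$ for some $y\in R(x)$.\\
(Q5) If $\square\top\in\tau_x$, then $\tau_y=\pi_y=\pi_x$ for some $y\in X$.\\
(Q6) If $\LL$ has (A5), then $\pi_x$ does not depend on $x$.\\
(Q7) Some point has a refuting label, i.e. one with $\neg\varphi,\square\top\in\tau$.
\end{definition}

Note that (Q5) does not require $y$ to be related to $x$.

\begin{lemma}\label{labelled}
(a) If $\nvdash_\LL\varphi$, then there is a labelled base.\\
(b) If there is a finite labelled base $X$, then $\varphi$ is refuted by a Kripke interpretation for $\LL$ with at most $2|X|$ worlds.
\end{lemma}

\begin{proof}
(a) In a Kripke interpretation refuting $\varphi$, put
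\[\tau_x=\{\psi\in\Sigma\mid x\vDash\psi\},\qquad \pi_x=\bigcup\{\tau_{f(z)}\mid z\in N,\ f(z)\le x\}.\]
Then $\pi_x\subseteq\tau_x$, and $\square\top\in\tau_x$ iff $x\in N$. For $x\in N$, (F1) and (F2) give $\pi_x=\tau_{f(x)}=\pi_{f(x)}$. So we have labels, and (Q5) and (Q6) hold. If $f(z)\le xRy$, then $f(z)\le y$ by (F3), which gives the first part of (Q2). The rest follows from the forcing clauses.

(b) Let $S=\{\pi_x\mid x\in X,\ \square\top\in\tau_x\}$. For $s\in S$, use (Q5) to choose $x_s\in X$ with label $(s,s)$. Obtain $W$ from $X$ by adding, for each $s\in S$, a new world $c_s$ with label $(s,s)$. No old world lies below a new one, and $R(x)$ is unchanged for $x\in X$. For $w\in W$, put
\[c_s\le w:\Leftrightarrow s\subseteq\pi_w,\qquad R(c_s)=\bigcup\{R(x)\mid x\in X,\ c_s\le x\}.\]
This is a base. Since $c_s<x_s$, its maximal worlds are those of $X$, and (B1) and (B4) are inherited. So are (B2) and (B3), because $c_sRy$ implies $c_s\le xRy$ with $x,y\in X$.

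Conditions (Q1)--(Q4) hold in $W$. Indeed, (Q1) follows from the definition of $\le$. (Q2) at $c_s$ follows from (Q1) and from (Q2) in $X$. The witnesses for (Q3) and (Q4) at $x_s$ also serve $c_s$.

Let $N=\{w\mid\square\top\in\tau_w\}$ and $f(w)=c_{\pi_w}$. Then (F1) and (F2) hold by the definition of $\le$, and (F3) holds by (Q2). The requirements on $N$ and $f$ follow from the definition of a label and from (Q6).

Let $w$ force a variable iff it belongs to $\tau_w$. By induction, $w\vDash\psi$ iff $\psi\in\tau_w$, for all $\psi\in\Sigma$. The steps for $\rightarrow$ and $K$ use (Q1)--(Q4). In the step for $\square$, we have $w\vDash\square\psi$ iff $\square\top\in\tau_w$ and $\psi\in\pi_w$, that is, iff $\square\psi\in\tau_w$. Finally, designate a maximal world above the point given by (Q7).
\end{proof}

In the rest of this section, $\LL$ does not have (E5). We show that the labels themselves can then serve as points. Write $\tau^K$ for the set of formulas of the form $K\psi$ in $\tau$. A \textit{context} is a pair $(J,P)$ of subsets of $\Sigma$. A label $a=(\tau_a,\pi_a)$ is \textit{admissible} in this context if
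\begin{itemize}
\item $\pi_a=P$, in case $\LL$ has (A5);
\item $\tau_a^K=J$ and $\pi_a\subseteq P$, in case $\LL$ has (PNB).
\end{itemize}
Order the admissible labels by componentwise inclusion, and let $aRb$ hold iff
\begin{itemize}
\item $\pi_a\subseteq\pi_b$, and $\psi\in\tau_b$ for all $K\psi\in\tau_a$;
\item $\tau^K_a\subseteq\tau^K_b$, in case $\LL$ has (E4);
\item $\pi_b=P$, in case $\LL$ has (PNB).
\end{itemize}
The \textit{demands} of $a$ are the following sets of admissible labels:\\

\noindent (D1) $\{b\ge a\mid\psi\in\tau_b,\ \chi\notin\tau_b\}$, for each $\psi\rightarrow\chi\in\Sigma\smallsetminus\tau_a$\\
(D2) $\{b\in R(a)\mid\psi\notin\tau_b\}$, for each $K\psi\in\Sigma\smallsetminus\tau_a$\\
(D3) $\{b\mid\tau_b=\pi_b=\pi_a\}$, if $\square\top\in\tau_a$\\
(D4) $\{b\ge a\mid bRb\}$, if $\LL$ has (A8).\\

\noindent A set of admissible labels is \textit{closed} if it meets every demand of each of its members.

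\begin{lemma}\label{closed}
Suppose $\LL$ does not have (E5). A closed set that contains a refuting label is a labelled base. Such a set exists, in some context, iff $\nvdash_\LL\varphi$.
\end{lemma}

\begin{proof}
By the definitions of $\le$ and $R$, every non-empty set of admissible labels is a base satisfying (B2), (B4), (Q1), (Q2) and (Q6). Closure gives (Q3)--(Q5) and (B1). This proves the first assertion. By Lemma \ref{labelled}(b) and soundness, the existence of such a set implies $\nvdash_\LL\varphi$.

Conversely, let $X$ be a labelled base given by Lemma \ref{labelled}(a). Put $J=\bigcup_x\tau_x^K$ and $P=\bigcup_x\pi_x$. By (Q2) and (Q4), a formula $K\psi\in\Sigma$ lies in $\tau_x$ iff $\psi\in\tau_y$ for all $y\in R(x)$. So if $\LL$ has (E4), then $xRy$ implies $\tau^K_x\subseteq\tau^K_y$. If $\LL$ has (PNB), then $\tau^K_x=J$ for all $x$. In that case, each $y\in R(x)$ is an $R$-successor of all points, so $\pi_y=P$. Thus all labels occurring in $X$ are admissible, and the labelling preserves $\le$ and $R$. By (Q3)--(Q5) and (B1), these labels form a closed set, and by (Q7) one of them is refuting.
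\end{proof}

There are at most $3^\ell$ labels. Lemmas \ref{closed}, \ref{labelled}(b) and \ref{sound} now give the following.

\begin{theorem}[Finite Model Property]\label{fmp}
Suppose $\LL$ does not have (E5), and $\nvdash_\LL\varphi$. Then $\varphi$ is refuted on an $\LL$-frame with at most $2\cdot 3^\ell$ worlds, and in an $\LL$-model with at most $2^{2\cdot 3^\ell}$ elements.
\end{theorem}

\section{Complexity and size of countermodels}

\begin{theorem}\label{pspace}
For $n\in\{3,4,5\}$, theoremhood in each of $Ln$, $E4Ln^{(-)}$ and $E6Ln^{(-)}$ is PSPACE-complete.
\end{theorem}

\begin{proof}
A finite rooted poset becomes a frame for every system if we put $N=W$ and $R=W\times W$ and let $f$ map all worlds to the root. Hence, for $\chi$ without $\square$ and $K$, we have $\vdash_\LL\square\chi$ iff $\chi$ is a theorem of IPC (cf. \cite[Theorem 4.7]{lewigpl}). As IPC is PSPACE-hard \cite{sta}, so is $\LL$.

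For the upper bound, give each demand of a label $a$ a \textit{name}. It consists of the kind of the demand and the following data: $(a,\psi\rightarrow\chi)$ for (D1), $(\tau^K_a,\pi_a,\psi)$ for (D2), $\pi_a$ for (D3), and $a$ for (D4). In a fixed context, the name determines the demand.

Consider the following game. Player I chooses a context and an admissible refuting label. In each round, Player II chooses a demand of the current label under a name not used before in the play. Player I answers with a member of that demand, which becomes the current label. A player who cannot move loses.

We bound the length of a play. The component $\pi$ never decreases, so there are at most $\ell+1$ rounds of kind (D3). In a stretch without such rounds, $(\tau^K,\pi)$ never decreases: for $E4Ln^{(-)}$ this is built into $R$, and for the other systems $\tau^K$ is constant. So the stretch contains at most $\ell(2\ell+1)$ rounds of kind (D2). In a stretch with rounds of kinds (D1) and (D4) only, the label never decreases, so its length is at most $(\ell+1)(2\ell+1)$. Every play thus has $O(\ell^5)$ rounds.

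If a closed set contains a refuting label, then Player I wins by staying in it. Conversely, given a winning strategy for Player I, let $Y$ be the set of labels occurring in plays that follow it. Consider a demand of such a label. Either its name was used earlier in the play, or Player II may choose it next. In both cases $Y$ meets the demand. So $Y$ is closed.

By Lemma \ref{closed}, Player I has a winning strategy iff $\nvdash_\LL\varphi$. Legality of moves can be checked in polynomial time. The problem is therefore decidable in alternating polynomial time, which equals PSPACE \cite{cks}.
\end{proof}

In the systems $ELn^{(-)}$, the set $\tau^K$ may decrease along $R$, and the bound on plays fails. In fact, these systems can simulate global consequence in classical modal logic. A \textit{classical formula} is built from variables by $\bot$, $\rightarrow$ and $K$, other connectives being abbreviations. It is evaluated classically in a non-empty set with an arbitrary binary relation and valuation. Write $\alpha\vDash_g\beta$ if $\beta$ is true everywhere in each such structure in which $\alpha$ is true everywhere. By filtration, it suffices to consider finite structures. Deciding $\vDash_g$ is EXPTIME-hard \cite{chelin, hem}.

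We use a double negation translation relative to a fresh variable $e$, in the manner of \cite{flafri}. Let ${\sim}\psi=\psi\rightarrow e$ and
\[\bot^*=e,\quad p^*={\sim}{\sim}p,\quad(\alpha\rightarrow\beta)^*=\alpha^*\rightarrow\beta^*,\quad (K\alpha)^*={\sim}{\sim}K\alpha^*.\]
Given a finite Kripke interpretation, let $Z$ be the set of worlds that are maximal among those not forcing $e$. We regard the antichain $Z$ as a classical structure, with the restrictions of $R$ and of the assignment.

\begin{lemma}\label{trans}
In a finite Kripke interpretation, a world $w$ forces $\alpha^*$ iff $\alpha$ is classically true in $Z$ at every $z\in Z$ with $z\ge w$.
\end{lemma}

\begin{proof}
A world forces $e$ iff no point of $Z$ lies above it. Hence, for any $\psi$, we have $w\vDash{\sim}\psi$ iff no $z\in Z$ above $w$ forces $\psi$. As $Z$ is an antichain, it follows that $w\vDash{\sim}{\sim}\psi$ iff every $z\in Z$ above $w$ forces $\psi$. This settles $\bot$ and the variables, and we proceed by induction.

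If $w\vDash\alpha^*\rightarrow\beta^*$, then $\alpha\rightarrow\beta$ is true at each $z\in Z$ above $w$, by the induction hypothesis at $z$. The converse follows from the induction hypothesis at all $w'\ge w$.

For $K$, let $z\in Z$. Since $R(z)$ is an upset, the induction hypothesis shows that $z\vDash K\alpha^*$ iff $\alpha$ is true throughout $R(z)\cap Z$. Now apply the description of ${\sim}{\sim}$.
\end{proof}

\begin{lemma}\label{reduction}
If $\LL$ is one of the systems $ELn^{(-)}$, then $\alpha\vDash_g\beta$ iff $\vdash_\LL\square\alpha^*\rightarrow\square\beta^*$.
\end{lemma}

\begin{proof}
If the formula is not a theorem, then it is refuted by a finite rooted interpretation. There, $\alpha^*$ is forced everywhere and $\beta^*$ is not. By Lemma \ref{trans}, $Z$ witnesses $\alpha\nvDash_g\beta$.

Conversely, let a finite structure $Z$ with relation $Q$ witness $\alpha\nvDash_g\beta$. Make $Z$ an antichain, and add a least world $r$ and a greatest world $t$ to obtain $W$. Let $N=W$, let $f$ have the constant value $r$, and put
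\[R(r)=W,\qquad R(z)=Q(z)\cup\{t\}\ \text{ for }z\in Z,\qquad R(t)=\{t\}.\]
This is an $EL5$-frame, hence an $\LL$-frame. Let $e$ be forced only at $t$. Let each other variable be forced at $t$ and at the points of $Z$ where it was true. By Lemma \ref{trans}, $r$ forces $\alpha^*$ but not $\beta^*$. So $t\nvDash\square\alpha^*\rightarrow\square\beta^*$.
\end{proof}

\begin{theorem}\label{exptime}
For $n\in\{3,4,5\}$, theoremhood in $ELn^-$ and in $ELn$ is EXPTIME-complete. This remains true for formulas in a single variable.
\end{theorem}

\begin{proof}
The upper bound is obtained by elimination, as in \cite{pra}. For each of the $4^\ell$ contexts, start with all admissible labels, and repeatedly delete a label having a demand that the current set does not meet. In time $2^{O(\ell)}$ this produces the greatest closed set, and Lemma \ref{closed} applies.

Hardness follows from Lemma \ref{reduction}. To be left with the single variable $e$, we first remove the variables $p_0,\dots,p_{k-1}$ of $\alpha$ and $\beta$ by a standard coding (cf. \cite{hal}). Let $\hat K=\neg K\neg$ and $\omega=\hat K^{k+1}\top$. Let $\psi\mapsto\psi'$ commute with $\bot$ and $\rightarrow$, and put
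\[p_i'=\hat K(\hat K^i\top\wedge K^{i+1}\bot),\qquad (K\psi)'=K(\omega\rightarrow\psi').\]
We claim that $\alpha\vDash_g\beta$ iff $(\omega\rightarrow\alpha')\vDash_g(\omega\rightarrow\beta')$. Given a counterexample to the latter, restrict it to the points satisfying $\omega$ and interpret $p_i$ by $p_i'$. Given a counterexample to the former, add a path $c_k\to c_{k-1}\to\dots\to c_0$. Let each old point see $c_k$ and those $c_i$ for which it satisfies $p_i$. Then $\omega$ holds exactly at the old points, and $\hat K^i\top\wedge K^{i+1}\bot$ holds exactly at $c_i$, for $i<k$. In both constructions, $\psi$ and $\psi'$ agree at corresponding points, which proves the claim.
\end{proof}

The same translation shows that, for these systems, both bounds of Theorem \ref{fmp} have the right order of growth.

\begin{theorem}\label{size}
There are non-theorems $\varphi_k$ of $EL5$, with $O(k)$ subformulas, such that every $EL3^-$-frame refuting $\varphi_k$ has at least $2^k$ worlds and every $EL3^-$-model refuting $\varphi_k$ has at least $2^{2^k}$ elements.
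\end{theorem}

\begin{proof}
Define classical formulas $\chi_0=\top$, $\chi_{i+1}=\chi_i\wedge p_i$, $\psi_i=\neg(p_i\leftrightarrow\chi_i)$ and
\[\alpha_k=\neg K\bot\wedge\bigwedge_{i<k}\big((\psi_i\rightarrow Kp_i)\wedge(\neg\psi_i\rightarrow K\neg p_i)\big).\]
Read $p_0,\dots,p_{k-1}$ as a binary counter. Then $\alpha_k$ says that there is a successor, and that every successor carries the next value modulo $2^k$. It holds throughout a cycle of length $2^k$, and throughout no non-empty structure with fewer points. Let $\varphi_k=\square\alpha_k^*\rightarrow\square\bot^*$. By Lemma \ref{reduction}, $\nvdash_{EL5}\varphi_k$.

By Lemma \ref{trans}, applied to the rooted part, a finite frame refuting $\varphi_k$ contains an antichain of size $2^k$. By Lemma \ref{canon}, this applies to the poset of prime filters of a finite model refuting $\varphi_k$. That poset therefore has at least $2^{2^k}$ upsets. A finite distributive lattice is isomorphic to the lattice of upsets of its prime filters, so the second bound follows.
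\end{proof}

\section{Finite models and complexity for $E5Ln^-$ and $E5Ln$}

In this last section, $\LL$ is one of the systems $E5Ln^{(-)}$. Condition (B3) ties the maximal points above $y\in R(x)$ to those above $x$, and a label does not record this information. We call a point $x$ \textit{blind} if $R(x')=\varnothing$ for some $x'\ge x$. Such an $x'$ can always be chosen maximal.

\begin{lemma}\label{max}
In an $\LL$-base, suppose $x$ is not blind, $xRy$, and $m\ge y$ is maximal. Then $R(m)=R(m')$ for some maximal $m'\ge x$.
\end{lemma}

\begin{proof}
If $w$ is maximal and $wRz$, then $R(z)\subseteq R(w)$ by (B2) and $R(w)\subseteq R(z)$ by (B3). Now $xRm$, so (B3) gives $m'\ge x$ with $R(m')\subseteq R(m)$, and we may take $m'$ maximal. As $x$ is not blind, there is $z\in R(m')$. Then $R(m')=R(z)=R(m)$.
\end{proof}

\begin{theorem}[Finite Model Property]\label{fmp5}
If $\LL$ is one of the systems $E5Ln^{(-)}$ and $\nvdash_\LL\varphi$, then $\varphi$ is refuted on an $\LL$-frame with $2^{O(\ell^3)}$ worlds, and hence in a finite $\LL$-model.
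\end{theorem}

\begin{proof}
By Lemma \ref{labelled}, there is a labelled base $X$, and it suffices to find one of size $2^{O(\ell^3)}$. We form a finite quotient of $X$ and then select a small part of it.

\textit{Profiles.} Let $\Omega=\Sigma\times\{0,1\}$. For $x\in X$, put
\[\lambda_x=(\tau_x\times\{0\})\cup(\pi_x\times\{1\}),\qquad\kappa_x=\bigcap_{y\in R(x)}\lambda_y,\]
the empty intersection being $\Omega$. Since $(\bot,0)\notin\lambda_y$, we have $\kappa_x=\Omega$ iff $R(x)=\varnothing$. Let $A_x$ be the power set of $\Omega$ if $x$ is blind, and otherwise let
\[A_x=\{\kappa_m\mid m\ge x,\ m\text{ maximal}\}.\]
For maximal $m$, the set $A_m$ is determined by $\kappa_m$. If $x\le y$ or $xRy$, then $R(y)\subseteq R(x)$, so $\kappa_x\subseteq\kappa_y$. In both cases also $A_y\subseteq A_x$. This is clear if $x\le y$ or $x$ is blind. Otherwise it follows from Lemma \ref{max}, which shows in particular that $y$ is not blind.

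The \textit{profile} of $x$ is $[x]=(\lambda_x,\kappa_x,A_x)$, and it carries the label of $x$. Define
\begin{align*}
[x]\le[y]&:\Leftrightarrow\lambda_x\subseteq\lambda_y,\ \kappa_x\subseteq\kappa_y\text{ and }A_y\subseteq A_x,\\
[x]R[y]&:\Leftrightarrow\kappa_x\subseteq\lambda_y,\ \kappa_x\subseteq\kappa_y\text{ and }A_y\subseteq A_x.
\end{align*}
The map $x\mapsto[x]$ preserves $\le$ and $R$.

Let $Y_0$ consist of the profiles of all maximal points of $X$, together with one profile for each label occurring in $X$. Then $|Y_0|\le 12^\ell+3^\ell$. We claim that every set $Y\supseteq Y_0$ of profiles is an $\LL$-base satisfying (Q1), (Q2) and (Q5)--(Q7).

By the definitions, $Y$ is a base with (B2) and (Q1). For (Q2), note that $\kappa_x$ includes $\pi_x\times\{1\}$ and contains $(\psi,0)$ whenever $K\psi\in\tau_x$. (Q5)--(Q7) hold because $X$ and $Y$ have the same labels. If $\LL$ has (A8), then each $[x]$ lies below some $[m]\in Y_0$ with $[m]R[m]$, which gives (B1).

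For (B3), let $[x]R[y]$. If $x$ is blind, take a maximal $m'\ge x$ with $\kappa_{m'}=\Omega$. Then $R([m'])=\varnothing$, as desired. Otherwise take a maximal $m\ge y$. As $\kappa_m\in A_y\subseteq A_x$, there is a maximal $m'\ge x$ with $\kappa_{m'}=\kappa_m$, and hence $A_{m'}=A_m$. Thus $R([m'])=R([m])\subseteq R([y])$. The claim is proved.

\textit{Witnesses.} It remains to secure (Q3) and (Q4). Call $(\kappa_x,A_x)$ the \textit{type} of $x$ and of $[x]$. Call it \textit{minimal} if no $z\in X$ has $\kappa_z=\kappa_x$ and $A_z\subsetneq A_x$. For each profile, fix a representative $x$ and choose at most $\ell$ witnesses as follows.
\begin{itemize}
\item Let $\psi\rightarrow\chi\in\Sigma\smallsetminus\tau_x$. By (Q3) and (Q1), $\chi\notin\tau_x$. If $\psi\in\tau_x$, no witness is needed. Otherwise choose $y\ge x$ by (Q3), and call $[y]$ a $\rightarrow$-witness. Note that $\tau_x\subsetneq\tau_y$.
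\item Let $K\psi\in\Sigma\smallsetminus\tau_x$. Choose $z\in X$ of minimal type with $\kappa_z=\kappa_x$ and $A_z\subseteq A_x$. By (Q4), $(\psi,0)\notin\kappa_x=\kappa_z$. So there is $y\in R(z)$ with $\psi\notin\tau_y$. Call $[y]$ a $K$-witness. We have $[x]R[y]$. Moreover, if $\kappa_y=\kappa_x$, then $y$ has the same minimal type as $z$.
\end{itemize}
The closure $Y$ of $Y_0$ under witnesses is a labelled base.

\textit{Counting.} Consider a path that leads at each step from a profile to one of its witnesses. Along it, $\kappa$ can only grow and $A$ can only shrink. So the path splits into at most $2\ell+1$ stretches on which $\kappa$ is constant. Within a stretch, there are at most $\ell$ initial steps to $\rightarrow$-witnesses, because each of them enlarges $\tau$. The first step to a $K$-witness reaches a minimal type, and the type then stays fixed for the rest of the stretch. Hence the type changes at most $d=(2\ell+1)(\ell+2)$ times along the path.

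Let $h_j$ be the number of types reached from $Y_0$ by paths with at most $j$ changes of type. Each type belongs to at most $3^\ell$ profiles, and each profile has at most $\ell$ witnesses. So $h_0\le|Y_0|$ and $h_{j+1}\le(1+\ell 3^\ell)h_j$. We conclude that
\[|Y|\le 3^\ell h_d\le 3^\ell\,|Y_0|\,(1+\ell 3^\ell)^d=2^{O(\ell^3)}.\qedhere\]
\end{proof}

The lower bound uses a two-dimensional frame, in the spirit of the tiling reductions for products of modal logics \cite{mar}. We reduce from the following problem.\\

\noindent ($*$) Given a Boolean formula $\theta(\bar u,\bar a,\bar v,\bar b)$ in four blocks of $k$ variables, are there functions $F,G\colon\{0,1\}^k\rightarrow\{0,1\}^k$ such that $\theta(\sigma,F(\sigma),\rho,G(\rho))$ is true for all $\sigma,\rho\in\{0,1\}^k$?\\

This problem is NEXPTIME-hard. Indeed, it is NEXPTIME-hard to decide whether a given domino system tiles the $2^j\times 2^j$ torus with a prescribed initial segment of the first row, where $j$ is given in unary \cite[Section 6.1]{bgg}. Choose $k\ge 2j$ large enough to code the tiles, and let the first $2j$ bits of $\bar u$ and $\bar v$ code positions. A formula $\theta$ of polynomial size can say that $\bar a$ and $\bar b$ code tiles, that these are equal if the positions are equal and match if the positions are adjacent, and that the prescribed positions carry the prescribed tiles. Then ($*$) has a solution iff there is a tiling.

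\begin{theorem}\label{nexp}
For $n\in\{3,4,5\}$, theoremhood in $E5Ln^-$ and in $E5Ln$ is coNEXPTIME-complete.
\end{theorem}

\begin{proof}
By Theorem \ref{fmp5}, a non-theorem can be recognized by guessing a Kripke interpretation of size $2^{O(\ell^3)}$. The frame conditions and forcing can be checked in time polynomial in that size.

For hardness, let $\theta$ be an instance of ($*$). Take new variables $d_0,\dots,d_k$ and $e_0,\dots,e_k$. Let $\Gamma$ be the conjunction of the following formulas, where $1\le i\le k$:
\begin{gather}
\big((u_i\rightarrow e_i)\vee(\neg u_i\rightarrow e_i)\big)\rightarrow e_{i-1}\label{g1}\\
\Big(\Big(\bigwedge_{j=1}^k(a_j\vee\neg a_j)\Big)\rightarrow d_0\Big)\rightarrow e_k\label{g2}\\
\big((Kv_i\rightarrow d_i)\vee(\neg Kv_i\rightarrow d_i)\big)\rightarrow d_{i-1}\label{g3}\\
Ke_0\rightarrow d_0\label{g4}\\
\neg K\bot\wedge\neg\neg\theta(\bar u,\bar a,K\bar v,K\bar b)\label{g5}
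\end{gather}
Here $K\bar v$ stands for $Kv_1,\dots,Kv_k$, and likewise for $K\bar b$. We show that ($*$) has a solution iff $\nvdash_\LL\square\Gamma\rightarrow\square d_0$.

Suppose $F,G$ is a solution. Let $T$ be the tree of binary words of length at most $k$, ordered by extension, with root $\varepsilon$. Let $W=N=T\times T$ with the product order. Let $f$ have the constant value $(\varepsilon,\varepsilon)$, and put
\[(\sigma,\rho)R(\sigma',\rho'):\Leftrightarrow\rho\le\rho'.\]
The relation $R$ is reflexive and transitive, and the world $(\sigma,\rho')$ witnesses (B3). So this is an $E5L5$-frame, hence an $\LL$-frame. Let $(\sigma,\rho)$ force
\begin{itemize}
\item $u_i$ iff $|\sigma|\ge i$ and $\sigma_i=1$, and $v_i$ iff $|\rho|\ge i$ and $\rho_i=1$;
\item $a_i$ iff $|\sigma|=k$ and $F(\sigma)_i=1$, and $b_i$ iff $|\rho|=k$ and $G(\rho)_i=1$;
\item $d_i$ iff $|\rho|>i$, and $e_i$ iff $|\sigma|>i$ or $\rho\ne\varepsilon$.
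\end{itemize}
Then $Kv_i$ and $Kb_i$ are equivalent to $v_i$ and $b_i$, respectively. The maximal worlds are the pairs of words of length $k$, so \eqref{g5} holds everywhere.

For \eqref{g1}--\eqref{g4}, we check that the antecedent fails wherever the consequent fails. If $e_{i-1}$ fails at $(\sigma,\rho)$, then $\rho=\varepsilon$ and $|\sigma|<i$. Extending $\sigma$ to length $i$, with last bit $1$ or $0$, refutes the two disjuncts in \eqref{g1}. For \eqref{g3}, extend $\rho$ in the same way. If $e_k$ fails, then $\rho=\varepsilon$, and extending $\sigma$ to length $k$ decides all $a_j$ without forcing $d_0$. This gives \eqref{g2}. If $d_0$ fails, then $(\varepsilon,\varepsilon)$ is an $R$-successor at which $e_0$ fails. This gives \eqref{g4}. So the root forces $\Gamma$ but not $d_0$, and any maximal world refutes $\square\Gamma\rightarrow\square d_0$.

Conversely, suppose $\nvdash_\LL\square\Gamma\rightarrow\square d_0$, and take a rooted interpretation refuting this formula. Then $\Gamma$ is forced everywhere and $d_0$ is not. By \eqref{g5}, no world is blind. For a world $x$, let $B(x)\subseteq\{0,1\}^k\times\{0,1\}^k$ be the set of patterns of truth values that $(K\bar v,K\bar b)$ takes at the maximal worlds above $x$. By Lemma \ref{max}, $xRy$ implies $B(y)\subseteq B(x)$. Among the worlds not forcing $d_0$, choose $x$ with $B(x)$ minimal.

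Let $\rho\in\{0,1\}^k$. Applying \eqref{g3} for $i=1,\dots,k$, we find a world above $x$ that forces $Kv_i$ if $\rho_i=1$ and $\neg Kv_i$ if $\rho_i=0$. Passing to a maximal world above it, we can choose $G(\rho)$ with $(\rho,G(\rho))\in B(x)$.

Let $\sigma\in\{0,1\}^k$. By \eqref{g4}, some $y\in R(x)$ does not force $e_0$. Apply \eqref{g1} for $i=1,\dots,k$, and then \eqref{g2}. This yields $y_\sigma\ge y$ that forces $u_i$ or $\neg u_i$ according to $\sigma$, decides every $a_j$, and does not force $d_0$. Let $F(\sigma)$ be the pattern of $\bar a$ at $y_\sigma$. As $xRy_\sigma$, the choice of $x$ gives $B(y_\sigma)=B(x)$.

Hence, for all $\sigma$ and $\rho$, there is a maximal world above $y_\sigma$ at which $(\bar u,\bar a,K\bar v,K\bar b)$ has the pattern $(\sigma,F(\sigma),\rho,G(\rho))$. At a maximal world the connectives behave classically. So \eqref{g5} shows that $\theta(\sigma,F(\sigma),\rho,G(\rho))$ is true, and $F,G$ is a solution.
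\end{proof}

\end{document}
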